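# Spurious Solutions of Off-Policy Policy Iteration under Time-Varying Exploration in Continuous Time and Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy reinforcement learning (RL) rests on the idea that experience gathered under one policy can be used to evaluate another. For continuous time and space, Lee and Sutton gave four off-policy policy iteration (PI) methods. Each evaluates a policy through an integral equation over one time window, imposed from every point of a search space. We ask for which behavior policies this equation determines its unknown. Autonomous behavior does so when the window is discounted, but an arbitrarily slow variation in time can destroy uniqueness. Our main theorem treats a scalar action driven by a monotone probing signal. It shows that the evaluation error can be prescribed freely on a whole interval of actions, which we identify, while the equation still holds exactly. Advantage and Q-function evaluation then have infinite-dimensional families of wrong solutions, whatever the dynamics, the reward and the discount factor. Within a natural class of driven behaviors, evaluation is unique on every window if and only if the probing signal is constant. We extend the failure to the other two methods on linear systems, and show that an $n$-dimensional integrator generically needs $\lfloor n/2\rfloor+1$ short windows. An example satisfying all of Lee and Sutton's assumptions shows that their off-policy theorem needs a restriction on the behavior policy.

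**Keywords:** policy iteration, reinforcement learning, off-policy, exploration, identifiability, continuous time, continuous space, advantage function, Q-function, energy method

## 1 Introduction

In a finite Markov decision process, any behavior that tries every action in every state suffices to evaluate a policy. In continuous time and space (CTS), the one-step Bellman equation is replaced by an integral over a window $[t,t+\Delta t]$, and exploration is usually supplied by a time-varying probing signal [2, 6]. Lee and Sutton [8] formulated four such methods for discounted RL: advantage PI (API), which builds on [1], QPI, explorized PI (EPI), and common PI (CPI). Each uses one instant $t$ and one length $\Delta t$. Their Theorem 2 states, without restricting the behavior policy, that all four recover the true functions and improve the policy monotonically (see also [7, Section 4.5]).

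The earlier uniqueness results known to us assume more. In linear-quadratic problems, rank or excitation conditions identify finitely many parameters [4, 9]. The martingale characterization of Jia and Zhou [3] is nonparametric, but uses all time intervals at once. It is also known that the Hamilton–Jacobi–Bellman (HJB) equation itself can have several solutions [10]. That ambiguity concerns behavior at infinite time, and it is the reason for the boundary condition in [8]. The wrong solutions found here satisfy the boundary condition. They arise because the window integral can vanish from every starting point although its integrand does not.

Two classical topics are close to ours. Averages over translates of a set lose information at zeros of a Fourier transform, as in the Pompeiu problem [11], and we use this mechanism in Theorem 5. Our main problem can also be read as recovering a source term from final data, for which Kostin [5] constructed examples of non-uniqueness for parabolic, elliptic and hyperbolic equations.

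In this work, we first reduce the four methods to one linear equation and settle the autonomous case (Section 2). We then describe what the equation fails to determine when a scalar exploration drifts in time (Section 3). This needs no translation invariance and no resonant choice of $\Delta t$. The reason is that the drift makes the equation parabolic, with the *action* in the role of time. Section 4 treats EPI, CPI and several windows, and Section 5 gives a run of exact off-policy PI that cycles forever.

## 2 Off-Policy Evaluation in CTS

We use the framework of [8]. The environment is $\dot X_\tau=f(X_\tau,U_\tau)$ on $\mathcal X\doteq\mathbb R^n$, with actions in $\mathcal U\subseteq\mathbb R^m$, continuous $f$, a continuous reward $R$, and discount factor $\gamma=e^{-\lambda}\in(0,1)$. All policies are assumed to generate unique trajectories for all future times. We fix a continuous target policy $\pi$ whose value function $v_\pi$ is finite and $C^1$, and write $Z^\pi(x)\doteq Z(x,\pi(x))$. Then $\lambda v_\pi=R^\pi+\nabla v_\pi f^\pi$. The other functions to be learned are
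$$a_\pi\doteq R+\nabla v_\pi f-\lambda v_\pi,\qquad q_\pi\doteq\kappa v_\pi+a_\pi,\qquad c_\pi\doteq F_c^{\mathsf T}\nabla v_\pi^{\mathsf T}.$$
Here $\kappa\ne0$, and $c_\pi$ is used only when $f=f_d(x)+F_c(x)u$.

Put $\beta\doteq\gamma e^\kappa$, shift time so that $t=0$, and write $T\doteq\Delta t$. Along a trajectory of the behavior policy $\mu$, let
$$\mathcal I_\alpha(Z)\doteq\int_0^T\alpha^\tau Z(X_\tau,U_\tau)\,d\tau,\qquad D_\alpha(v)\doteq v(X_0)-\alpha^Tv(X_T).$$
Each equation in Table 1 is imposed on the trajectory from *every* point of the search space. A point $(x,u)$ means $X_0=x$ and $U_0=u$. The CPI actions $u_0,\dots,u_m$ affinely span $\mathbb R^m$. We set $\alpha=\beta$ and $v\doteq q^\pi/\kappa$ for QPI, and $\alpha=\gamma$ otherwise.

**Table 1:** The evaluation equations of [8] and their defects

| Name | Policy Evaluation | Search Space | Defect $k$ |
|---|---|---|---|
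| API | $D_\gamma(v)=\mathcal I_\gamma(R-a)$, with $a^\pi=0$ | $\mathcal X\times\mathcal U$ | $a-R-\nabla vf+\lambda v$ |
| QPI | $D_\beta(q^\pi)=\kappa\,\mathcal I_\beta(R-q)$ | $\mathcal X\times\mathcal U$ | $q-R-\nabla vf+(\lambda-\kappa)v$ |
| EPI | $D_\gamma(v)=\mathcal I_\gamma(R^\pi-\nabla v(f-f^\pi))$ | $\mathcal X$ | $\lambda v-\nabla vf^\pi-R^\pi$ |
| CPI | $D_\gamma(v)=\mathcal I_\gamma(R^\pi-c^{\mathsf T}(u-\pi))$ | $\mathcal X\times\{u_j\}$ | $\lambda v-\nabla vf-R^\pi+c^{\mathsf T}(u-\pi)$ |

A *candidate* has $v\in C^1$ and continuous $a$, $q$ or $c$, with $a^\pi=0$ in API. It is *regular* if $w\doteq v-v_\pi$ is bounded and its defect is bounded on the search space. Regular candidates satisfy the boundary condition [8, Assumption 2]. A *spurious solution* is a regular solution other than the true one.

**Lemma 1.** *A candidate solves its equation if and only if $\mathcal I_\alpha(k)=0$ from every point of the search space. A regular candidate is the true solution if and only if $k=0$ on the search space.*

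*Proof.* The first claim follows from $D_\alpha(v)=-\mathcal I_\alpha(\nabla vf+\ln\alpha\cdot v)$. In all four cases,
$$k^\pi=\lambda w-\nabla wf^\pi.\tag{1}$$
Suppose that $k=0$ on the search space. Then $k\equiv0$, using for CPI that $k$ is affine in $u$. By (1), $\gamma^\tau w(X_\tau)$ is constant under $\pi$. As $w$ is bounded, $w=0$, and the last column of Table 1 gives $a=a_\pi$, $q=q_\pi$ or $c=c_\pi$. The converse is immediate. ∎

Let $Z_\tau(z)$ denote the behavior trajectory from $z$, meaning $X_\tau$ for EPI and $(X_\tau,U_\tau)$ otherwise. We call $\mu$ *autonomous* if $Z_\tau$ maps the search space into itself and $Z_{s+\tau}=Z_\tau\circ Z_s$. Examples are a stationary policy in EPI and the held action $\mu(\tau,x,u)=u$ in the other methods. A familiar periodicity argument handles this case.

**Theorem 1.** *If $\mu$ is autonomous and $\alpha<1$, there is no spurious solution.*

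*Proof.* Let $g(\tau)\doteq\alpha^\tau k(Z_\tau(z))$ for a regular solution. The equation from $Z_s(z)$ gives $\int_s^{s+T}g=0$ for all $s\ge0$. Taking right derivatives shows that $g$ is $T$-periodic. Since $g(\tau)\to0$, we get $k(z)=g(0)=0$. ∎

## 3 Spurious Solutions under Drifting Exploration

Let a scalar $Y_\tau\in J\doteq[y_-,y_+]$ obey $\dot Y_\tau=V(\tau,Y_\tau)$, and write $\Phi_\tau(y)$ for the solution with $Y_0=y$. For any $\alpha=e^{-\delta}>0$, define the window operator
$$Wh(y)\doteq\int_0^T\alpha^\tau h(\Phi_\tau(y))\,d\tau.$$

**Assumption 1.** *(Invariance) $V$ is smooth on $[0,T]\times J$, and $V(\tau,y_-)\ge0\ge V(\tau,y_+)$ for all $\tau$.*

**Assumption 2.** *(Turning condition) $\partial_\tau V>0$ at every zero of $V$.*

Under Assumption 2, a trajectory in $J$ whose velocity is nonnegative at some time keeps a nonnegative velocity afterwards. The condition is open in the $C^1$ topology. It holds for $V=g(y)+\eta(\tau)$ whenever $\dot\eta>0$ on the window, however small $\dot\eta$ is. The opposite sign is covered by the reflection $y\mapsto-y$.

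Let $y_*\doteq\min_{0\le\tau\le T}\Phi_\tau(y_+)$. Assumption 2 excludes constant trajectories, so $y_*<y_+$. We can now state the main result.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every $\alpha>0$.*

- (W1) *For any $s\in(y_*,y_+)$, $h_0\in C^\infty([s,y_+])$ and $F\in C^\infty(J)$, there is $h\in C^\infty(J)$ with $Wh=F$ on $J$ and $h=h_0$ on $[s,y_+]$. In particular, the kernel of $W$ in $C^\infty(J)$ is infinite-dimensional.*
- (W2) *If $h\in C^\infty(J)$ satisfies $Wh=0$ on $J$ and $h=0$ on $[y_*,y_+]$, then $h=0$.*

For the proof, put $LG\doteq\partial_\tau G+V\partial_yG-\delta G$, so that
$$\frac{d}{d\tau}\big[\alpha^\tau G(\tau,Y_\tau)\big]=\alpha^\tau LG(\tau,Y_\tau).\tag{2}$$
If $G$ vanishes at $\tau=0$ and $\tau=T$, and $LG$ does not depend on $\tau$, then $LG$ lies in the kernel of $W$. At a zero of $V$, the equation $\partial_\tau LG=0$ reads $\partial_\tau^2G+(\partial_\tau V)\,\partial_yG=\delta\,\partial_\tau G$. This is a heat equation in the direction of decreasing $y$, and Lemma 2 gives the corresponding energy estimate. Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,T)$ at fixed $y$.

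**Lemma 2.** *There is $\varepsilon>0$ such that each subinterval $J'\subseteq J$ of length at most $3\varepsilon$ admits a smooth weight $\rho(\tau)>0$ and constants $\nu,C>0$ with the following properties. First,*
$$\langle V\varphi,\partial_\tau(\rho\varphi)\rangle\le-\nu\|\varphi\|^2\qquad\forall\varphi\in H_0^1(0,T),\ \forall y\in J'.\tag{3}$$
*Second, let $P$ and $\Sigma$ be smooth on $[0,T]\times J'$, with $P=0$ at $\tau=0,T$ and $\langle LP-\Sigma,\partial_\tau(\rho\,\partial_yP)\rangle=0$ for all $y\in J'$. Then $E(y)\doteq\int_0^T\rho\,(\partial_\tau P)^2d\tau$ satisfies*
$$-E'\le C\big(E+\|\partial_\tau\Sigma\|^2\big).\tag{4}$$

*Proof.* Given $y_0\in J$, take $\rho(\tau)=\exp\big(-K\int_0^\tau V(r,y_0)\,dr\big)$. At $y=y_0$ we have $\rho\,\partial_\tau(V/\rho)=\partial_\tau V+KV^2$. By Assumption 2 and compactness, this is positive on $[0,T]$ for large $K$. Hence $\rho^2\partial_\tau(V/\rho)\ge2\nu>0$ for $y$ near $y_0$. A Lebesgue number of the resulting cover of $J$ gives $\varepsilon$. Integration by parts gives
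$$\langle V\varphi,\partial_\tau(\rho\varphi)\rangle=-\tfrac12\int_0^T\partial_\tau(V/\rho)\,\rho^2\varphi^2\,d\tau,$$
which proves (3).

For the second part, expand the hypothesis and integrate the terms containing $\delta P$ and $\Sigma$ by parts. With $H\doteq(\dot\rho+\delta\rho)\,\partial_\tau P+\rho\,\partial_\tau\Sigma$, we obtain
$$-\tfrac12E'=\langle H,\partial_yP\rangle+\langle V\partial_yP,\partial_\tau(\rho\,\partial_yP)\rangle\le\|H\|\,\|\partial_yP\|-\nu\|\partial_yP\|^2\le\frac{\|H\|^2}{4\nu}.$$
This implies (4). ∎

**Lemma 3.** *Let $s<y_+$, and let $S$ be smooth on $[0,T]\times J$ and vanish for $y\ge s$. Then there are smooth $G(\tau,y)$ and $h(y)$, both vanishing for $y\ge s$, such that*
$$LG+h=S,\qquad G(0,\cdot)=G(T,\cdot)=0.\tag{5}$$

*Proof.* We may assume $s>y_-$. We first solve (5) on $J'=[s-2\varepsilon,s+\varepsilon]\cap J$ by Galerkin's method.

*Step 1: approximate solutions.* Let $\mathcal H_N\doteq\operatorname{span}\{\tau^l(T-\tau):1\le l\le N\}$. The union of these spaces is dense in $H_0^1(0,T)$. We seek $G^N(\cdot,y)\in\mathcal H_N$ with
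$$\langle LG^N-S,\partial_\tau(\rho\varphi)\rangle=0\qquad\forall\varphi\in\mathcal H_N.\tag{6}$$
This is a linear system of ordinary differential equations in $y$ with smooth coefficients. By (3), the matrix multiplying the $y$-derivative has a negative definite symmetric part, so it is invertible. Hence (6) has a smooth solution on $J'$ that vanishes for $y\ge s$.

*Step 2: uniform bounds.* Differentiate (6) $j$ times in $y$ and then choose $\varphi=\partial_y^{j+1}G^N(\cdot,y)$. This gives the hypothesis of Lemma 2 for
$$P=\partial_y^jG^N,\qquad\Sigma=\partial_y^jS-\sum_{l=1}^j\binom jl(\partial_y^lV)\,\partial_y^{j-l+1}G^N.$$
Let $E_j$ be the energy of this $P$. The sum contains $y$-derivatives of $G^N$ of order at most $j$. So (4) and Poincaré's inequality give
$$-E_j'\le C_j(1+E_0+\dots+E_j),\qquad E_j(s)=0,$$
with $C_j$ independent of $N$. By Gronwall's inequality in decreasing $y$ and induction on $j$, each $\partial_y^jG^N(\cdot,y)$ is bounded in $H_0^1$, uniformly in $N$ and $y\in J'$.

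*Step 3: the limit.* For each $j$, the functions $\partial_y^jG^N$ are therefore uniformly bounded, uniformly $\frac12$-Hölder in $\tau$ and uniformly Lipschitz in $y$. Along a diagonal subsequence they converge uniformly to $\partial_y^jG$, for some $G$ and all $j$. Also, $G^N(\cdot,y)\to G(\cdot,y)$ weakly in $H_0^1$ for each $y$. Thus (6) holds for $G$ and all $\varphi\in H_0^1$.

The functions $\partial_\tau(\rho\varphi)$ exhaust the mean-zero functions in $L^2(0,T)$. Hence $S-LG$ is constant in $\tau$, and it equals the smooth function
$$h(y)\doteq\frac1T\int_0^T(S-V\partial_yG+\delta G)\,d\tau.$$
The identity $G(\tau,y)=\int_0^\tau(S-h-V\partial_yG+\delta G)\,dr$ now shows, by induction on the number of $\tau$-derivatives, that $G$ is smooth.

*Step 4: the whole interval.* Extend $G$ and $h$ by zero above $J'$. If $s-2\varepsilon\le y_-$, we are done. Otherwise take a smooth $\chi(y)$ that equals $1$ for $y\ge s-\varepsilon$ and $0$ for $y\le s-\frac32\varepsilon$. The remainder $S-L(\chi G)-\chi h$ is smooth on $[0,T]\times J$ and vanishes for $y\ge s-\varepsilon$. Repeat the construction with this remainder in place of $S$. The process ends after finitely many steps, and the sum of the pieces solves (5). ∎

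*Proof of Theorem 2.* Extend $V$ smoothly to $[0,T]\times\mathbb R$ with compact support. Each $\Phi_\tau$ is then an increasing diffeomorphism of $\mathbb R$.

(W1) By subtracting a smooth extension of $h_0$ and changing $F$ accordingly, we may assume $h_0=0$. Since $y_*<s$, there are $y'>y_+$ and an open interval of times in $(0,T)$ on which $\Phi_\tau(y')<s$. Let $b(\tau)$ be smooth, supported in that interval, and of integral $1$. Extend $F$ smoothly to $\mathbb R$ so that it vanishes on $[y',\infty)$, and put
$$S(\tau,y)\doteq\alpha^{-\tau}b(\tau)\,F(\Phi_\tau^{-1}(y)).$$
Then $S=0$ for $y\ge s$, so Lemma 3 applies. Multiply (5) by $\alpha^\tau$ and integrate along $\Phi_\tau(y)$, which stays in $J$. By (2), the term $LG$ contributes nothing, and $Wh(y)=F(y)$.

(W2) Define the smooth function
$$G(\tau,y)\doteq\int_\tau^T\alpha^{r-\tau}h\big(\Phi_r(\Phi_\tau^{-1}(y))\big)\,dr.$$
It satisfies $LG=-h$, $G(T,\cdot)=0$ and $G(0,\cdot)=Wh=0$. We claim that $G(\tau,y_*)=0$ for every $\tau$. Let $Y$ be the trajectory through $(\tau,y_*)$.

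If $V(\tau,y_*)\ge0$, then $Y$ stays in $[y_*,y_+]$ after time $\tau$, and the claim follows from the definition of $G$. Suppose instead that $V(\tau,y_*)<0$. Since trajectories do not cross, $Y_r\le\Phi_r(y_+)\le y_+$ for all $r$. A last zero of $\dot Y$ before $\tau$ would therefore occur inside $J$, which Assumption 2 forbids. So $Y$ decreases and stays in $[y_*,y_+]$ on $[0,\tau]$. The claim follows from (2) and $G(0,\cdot)=0$.

Now apply Lemma 2 with $P=G$ and $\Sigma=-h$. We have $-E'\le CE$ and $E(y_*)=0$. Proceeding down through intervals of length $3\varepsilon$ gives $G=0$ for $y\le y_*$, and so $h=0$. ∎

To turn the kernel into wrong value functions, we need to solve (1) in $C^1$.

**Assumption 3.** *(Target regularity) Either $\pi$ is constant, or $\pi$ and $f^\pi$ are $C^1$, $\nabla\pi$ is bounded, and the flow of $f^\pi$ satisfies $\|\partial X_\tau/\partial x\|\le Ce^{\omega\tau}$ for some $\omega<\lambda$.*

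**Theorem 3.** *Let $\mathcal U=J$ and $\mu(\tau,x,u)=\Phi_\tau(u)$ on the window. Under Assumptions 1–3, API and QPI each have an infinite-dimensional affine space of regular solutions, for any $n$, $f$, $R$, $\gamma$ and $\beta$.*

*Proof.* Take $h\in C^\infty(J)$ with $Wh=0$. Along the flow of $f^\pi$ from $x$, define
$$w(x)\doteq\int_0^\infty\gamma^\tau h(\pi(X_\tau))\,d\tau.$$
This function is bounded. It is $C^1$ by Assumption 3, and it satisfies $\lambda w-\nabla wf^\pi=h\circ\pi$. Put
$$v=v_\pi+w,\qquad a=a_\pi+h(u)+\nabla wf-\lambda w,\qquad q=\kappa v+a.\tag{7}$$
Then $a^\pi=0$ and $q^\pi=\kappa v$, and the defect is $k(x,u)=h(u)$. Thus $\mathcal I_\alpha(k)=Wh(u)=0$. Distinct $h$ give distinct solutions, so Lemma 1 and (W1) finish the proof. ∎

With several inputs, the same proof applies as soon as one coordinate of the action follows $\Phi_\tau$. If the probing is repeated with period $T$, as with a sawtooth signal, then (7) solves the equation on all the consecutive windows $[jT,(j+1)T]$ at once.

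**Corollary 1.** *Let the action obey $\dot U_\tau=g(U_\tau)+\eta(\tau)$, where $g$ and $\eta$ are smooth and leave $\mathcal U=J$ invariant. Suppose that Assumption 3 holds. Then API, and QPI with $\beta<1$, are free of spurious solutions for every choice of the window $[t,t+\Delta t]$ if and only if $\eta$ is constant.*

*Proof.* If $\eta$ is constant, use Theorem 1. Otherwise $\dot\eta$ has no zero on some window, and Theorem 3 or its reflection applies on every such window. ∎

## 4 Extensions to EPI, CPI, and Several Windows

EPI and CPI learn functions of the state, which is unbounded. We therefore need the kernel on the whole line. Let $C_b^\infty$ denote the smooth functions that are bounded together with each of their derivatives.

**Lemma 4.** *Let $V=-\theta y+\eta(\tau)$ on $\mathbb R$, where $\theta>0$, $\eta$ is smooth, and $\dot\eta$ has no zero on $[0,T]$. If $\alpha<1$, the kernel of $W$ in $C_b^\infty(\mathbb R)$ is infinite-dimensional.*

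*Proof.* Here $\Phi_\tau(y)=e^{-\theta\tau}y+\Phi_\tau(0)$. Let $W_j$ be the window operator with rate $\delta_j\doteq\delta+j\theta$, so that $(W_jh)'=W_{j+1}h'$. For large $|y|$, the function $r(\tau,y)\doteq-\theta ye^{-\theta\tau}/\partial_\tau\Phi_\tau(y)$ satisfies $|r-1|+|\partial_\tau r|=O(1/|y|)$. Integration by parts gives
$$(\delta_j+\theta y\,\partial_y)W_jh=r(0,y)\,(h-K_jh),\tag{8}$$
where
$$r(0,y)\,K_jh(y)\doteq e^{-\delta_jT}r(T,y)\,h(\Phi_T(y))-\int_0^Te^{-\delta_j\tau}\big(\delta_j(1-r)+\partial_\tau r\big)\,h(\Phi_\tau(y))\,d\tau.$$
By locally uniform approximation, (8) holds for every continuous $h$.

We have $e^{-\delta_jT}\le\alpha^T<1$ and $\int_0^T\delta_je^{-\delta_j\tau}d\tau\le1$. Hence there are $y_+>0$ and $\vartheta<1$, independent of $j$, such that for $|y|\ge y_+$ the interval $[-|y|,|y|]$ is invariant and
$$|K_jh(y)|\le\vartheta\max_{|z|\le|y|}|h(z)|.\tag{9}$$
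Let $J=[-y_+,y_+]$. By (8) and (9), $W_j$ is injective on continuous functions that vanish on $J$.

By Theorem 2, it suffices to extend each smooth kernel element from $J$ to $\mathbb R$. Take a smooth compactly supported extension $\tilde h$. Then $F\doteq W\tilde h$ is smooth, compactly supported and zero on $J$. By (9) and the contraction principle, there is a bounded continuous $g_j$ that vanishes on $J$ and satisfies
$$r(0,y)\,(g_j-K_jg_j)=-(\delta_j+\theta y\,\partial_y)F^{(j)}\quad\text{outside }J.$$
By (8), the function $W_jg_j+F^{(j)}$ solves a homogeneous first-order equation outside $J$. It vanishes on $J$, so it vanishes everywhere.

The primitive $p$ of $g_{j+1}$ that vanishes on $J$ also satisfies $W_jp=-F^{(j)}$. Injectivity gives $p=g_j$. Hence $g_0^{(j)}=g_j$ for all $j$, and $\tilde h+g_0\in C_b^\infty$ is the required extension. ∎

**Theorem 4.** *Let $f=Ax+Bu$, $\mathcal U=\mathbb R^m$ and $\pi(x)=K_\pi x$, where all eigenvalues of $A+BK_\pi$ have real part less than $\lambda$. Let $\ell$ be a real row vector and $\theta>0$. The regular solutions form an infinite-dimensional affine space in each of the following cases.*

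- (EPI) *$\mu(\tau,x)=Kx+\eta(\tau)$ with $\eta$ smooth, $\ell(A+BK)=-\theta\ell$, and $\ell B\dot\eta$ has no zero on $[0,T]$.*
- (CPI) *$K_\pi=0$, $u_0=0$, $u_1,\dots,u_m$ is the standard basis, $\ell A=-\theta\ell$, $\ell Bu_1\ne0$, and $\mu(\tau,x,u)=e^{-\epsilon\tau}u$ with any $\epsilon>0$.*

*Proof.* In EPI, $Y=\ell X$ obeys $\dot Y=-\theta Y+\ell B\eta$. Take $h$ from Lemma 4 with $\alpha=\gamma$, and set
$$v(x)=v_\pi(x)+\int_0^\infty\gamma^\tau h\big(\ell e^{(A+BK_\pi)\tau}x\big)\,d\tau.$$
The integral is bounded and $C^1$. By (1) the defect is $h(\ell x)$, so Lemma 1 applies.

In CPI, set $v=v_\pi$ and $c=c_\pi+h(\ell x)u_1$. The defect is $h(\ell x)\,u_1^{\mathsf T}u$, which vanishes along the trajectories from $(x,u_j)$ for $j\ne1$. From $(x,u_1)$, its window integral is $Wh(\ell x)$ with $\alpha=\gamma e^{-\epsilon}$ and $V=-\theta y+\ell Bu_1e^{-\epsilon\tau}$. Lemma 4 applies again. ∎

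We next ask how many windows are needed when a vector signal is simply added to the action. For smooth paths $\eta_1,\dots,\eta_N$ in $\mathbb R^d$ with $\eta_j(0)=0$, consider
$$\int_0^T\alpha^\tau k(z+\eta_j(\tau))\,d\tau=0\qquad\forall z\in\mathbb R^d,\ j=1,\dots,N.\tag{10}$$
This system arises in two ways.

- With $d=n$, it is exactly the EPI condition for the integrator $\dot X=U$ under the $N$ behaviors $U_\tau=\dot\eta_j(\tau)$.
- With $d=m$ and $\mathcal U=\mathbb R^m$, it is the API or QPI condition on defects $k(u)$ under the behaviors $u+\eta_j(\tau)$, for arbitrary dynamics.

For a constant target policy, each nonzero solution in $C_b^\infty$ gives a spurious solution, by solving (1) as in Theorems 3 and 4.

**Theorem 5.** *Fix $\alpha>0$.*

- (N1) *Let $2N\le d$, and let the $2N$ vectors $\dot\eta_j(0),\ddot\eta_j(0)$ be linearly independent. For every sufficiently small $T$, (10) has infinitely many linearly independent solutions $k(z)=\cos(\xi\cdot z)$.*
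- (N2) *Let $2N>d$. For every $T$, there is a residual set of tuples $(\eta_j)$, in the $C^\infty$ topology, for which $k=0$ is the only bounded continuous solution of (10).*

*Proof.* Put $\phi_j(\tau)\doteq\xi\cdot\eta_j(\tau)$ and $M_j(\xi)\doteq\int_0^T\alpha^\tau e^{\mathrm i\phi_j(\tau)}d\tau$. A common real zero $\xi$ of the $M_j$ gives the solution $\cos(\xi\cdot z)$. Conversely, a bounded solution satisfies $M_j\hat k=0$ as distributions, so it vanishes if there is no common zero.

(N1) Restrict $\xi$ to the span of the $2N$ vectors, and use the coordinates
$$P_j\doteq T\,\xi\cdot\dot\eta_j(0),\qquad Q_j\doteq P_j+T^2\,\xi\cdot\ddot\eta_j(0).$$
For $T\le1$ we have $|\xi|\le CT^{-2}|(P,Q)|$, so Taylor's formula gives
$$T\dot\phi_j(\tau)=(1-\tau/T)P_j+(\tau/T)Q_j+O\big(T|(P,Q)|\big).\tag{11}$$
For an integer $l\ge1$ and $(\sigma,\psi)\in\Omega\doteq[\frac12,2]^N\times[-1,1]^N$, impose the $2N$ linear conditions
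$$\alpha^T\dot\phi_j(0)=\sigma_j\dot\phi_j(T),\qquad\phi_j(T)=2\pi l+\psi_j.$$
By (11), their matrix is an $O(T)$ perturbation of that of the uniformly invertible system
$$P_j=\sigma_jQ_j,\qquad\tfrac12(P_j+Q_j)=2\pi l+\psi_j,$$
whose solution satisfies $3l\le P_j,Q_j\le10l$. So for small $T$, independently of $l$, the conditions determine $\xi$ continuously on $\Omega$, and $T\dot\phi_j\ge l$ on the whole window.

Fix such a $T$. Each derivative of $\phi_j$ is $O(l)$, so two integrations by parts give
$$\mathrm i\,\dot\phi_j(0)\,M_j(\xi)=\sigma_je^{\mathrm i\psi_j}-1+O(1/l)\quad\text{uniformly on }\Omega.$$
The limiting map is a homeomorphism of $\Omega$ onto a neighborhood of $0$ in $\mathbb C^N$. By the stability of the Brouwer degree, the $M_j$ have a common zero for each large $l$. These zeros tend to infinity, which proves (N1).

(N2) Let $\Xi\subset\mathbb R^d\setminus\{0\}$ be compact. The tuples with no common zero in $\Xi$ form an open set. To see that it is dense, first perturb the paths so that none lies in a hyperplane.

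For $\xi\ne0$, the derivative of $M_j(\xi)$ along a path perturbation $\zeta$ is $\mathrm i\int_0^T\alpha^\tau e^{\mathrm i\phi_j}\,\xi\cdot\zeta\,d\tau$. These derivatives span $\mathbb C$ over $\mathbb R$, because $\phi_j$ is not constant. By compactness, there is a finite-dimensional space $\mathcal E$ of perturbations such that $(M_1,\dots,M_N)$ is a submersion near $\Xi\times\{0\}$ in $\mathbb R^d\times\mathcal E$. Its zero set there is empty or has dimension $d+\dim\mathcal E-2N<\dim\mathcal E$, so it projects to a null set in $\mathcal E$. This proves density. Since $M_j(0)>0$, intersecting over a compact exhaustion of $\mathbb R^d\setminus\{0\}$ completes the proof. ∎

In this sense, EPI on the $n$-dimensional integrator generically needs exactly $\lfloor n/2\rfloor+1$ short windows.

## 5 Example: A Cycle of Exact Off-Policy PI

Let $n=m=1$, $\mathcal U=[-1,1]$, $f(x,u)=2+u$ and $R(x,u)=-u^2$, so that $\pi_*=0$ and $v_*=0$. This problem meets the assumptions of [8]:

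- Every continuous $\pi$ has $1\le f^\pi\le3$, so it generates unique trajectories. Using position as the integration variable shows that $v_\pi$ is bounded and $C^1$.
- The greedy policy is $v_\pi'/2$ clipped to $\mathcal U$, which is continuous.
- If a value function $v$ solves the HJB equation, the choice $u=0$ gives $2v'\le\lambda v$. Then $e^{-\lambda x/2}v$ is nonincreasing and tends to $0$ as $x\to\infty$, so $v\ge0$. Since $R\le0$, we get $v=v_*$.
- All the iterates $v_i$ below are constant, so the boundary condition holds.

Take $T\le1$ and any $\epsilon>0$, and explore with $\dot U_\tau=\epsilon(\sin\tau-U_\tau)$. For small $\epsilon$, this is arbitrarily close to holding the action over the window. Theorem 2 gives a nonconstant smooth $h$ with $Wh=0$. For a constant policy $\pi\equiv\bar u$ and any $M\in\mathbb R$, formula (7) gives the exact solution
$$v=\frac{Mh(\bar u)-\bar u^2}{\lambda},\qquad a=Mh(u)-u^2-\lambda v,\qquad q=\kappa v+a.$$
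The improvement step of API and QPI then maximizes $Mh(u)-u^2$.

For some $M$ there is a maximizer $\hat u\ne0$. Otherwise, letting $M\to\pm\infty$ would show that $0$ both maximizes and minimizes $h$. Start from $\pi_0=0$, and use this $M$ at even iterations and $M=0$ at odd ones. The policies are $0,\hat u,0,\hat u,\dots$, and their values alternate between $0$ and $-\hat u^2/\lambda$. Monotone improvement fails, and $v_i$ does not converge to $v_*$ in any metric. These are properties (P2) and (P3) of [8, Theorem 2]. If the same $M$ is used at every iteration, the method can instead stay at the suboptimal policy $\hat u$ with zero temporal-difference error everywhere.

The same system shows that $\alpha<1$ cannot be dropped from Theorem 1. With held actions and $\beta=1$, the defect $k(x,u)=\cos\big(2\pi x/((2+u)T)\big)$ integrates to zero on every window. For the zero target policy, (1) has a sinusoidal solution $w$, so QPI has a spurious solution.

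A spurious defect must change sign along every window on which it is not identically zero. For short windows it therefore varies on a fine scale, and a coarse function approximator may exclude it. Our results are thus consistent with the simulations in [8] and with the parametric results in [4, 9]. They leave open general state-dependent exploration, as well as scalar windows that contain turns of both signs, such as a full period of a sinusoid.
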